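# Han–Kobayashi rates for classical-quantum channels from single-user polar codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Polar codes with successive cancellation decoding achieve the Han–Kobayashi region of the two-user classical-quantum interference channel. This result of Hirche, Morgan and Wilde is the central theorem of Hirche's thesis. We give a short proof that needs no multi-user polarization: each receiver time-shares between its own decoding orders, and one family of parity equations supplies both receivers with their frozen bits.

The proof covers finite input alphabets, finite-dimensional outputs and arbitrary Han–Kobayashi input distributions. At any fixed gap to the target rates, encoding takes $O(n\log n)$ operations and the average error is $o(2^{-n^\beta})$ for any given $\beta<1/2$. The argument extends to compound multiple access channels with finitely many members, when the receiver knows the member in use. The frozen values are chosen by averaging, and we make no claim about decoding complexity.

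## 1 Introduction

When two sender–receiver pairs share a channel, each receiver may profit from decoding part of the message meant for the other. This idea leads to the Han–Kobayashi region [HK81], in which each receiver faces a multiple access channel (MAC) with three senders. For quantum outputs, the region was studied in [FHSSW12] and proved achievable by Sen [S11] with a simultaneous decoder. Wilde [W26] gives a recent treatment of such decoders through tilted states.

For a single MAC it suffices to decode one sender after another and to time-share between the orders [W01]. With two receivers there is an obstacle. Time sharing and rate splitting cut a message into pieces, and piece rates that suit one receiver need not suit the other [FS12].

Wang and Şaşoğlu [WS14] overcame this for classical channels using polar codes [A09]. Hirche, Morgan and Wilde [HMW14] treated quantum outputs, and their result is the main theorem of the thesis [H15]. These proofs have three steps:

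1. Approximate a point of a three-sender dominant face by a monotone chain rule [A12].
2. Scale the chain rule until it polarizes.
3. Align the good indices of the two receivers recursively, one sender at a time, while maintaining an interleaved decoding order.

Later classical schemes use partially joint decoding of polar codes [ZLCT16], or staggered superposition layers of random codes [WKCPS17].

In this work we replace all three steps by ordinary time sharing and a single chain. The point is that time sharing need not assign rates to the pieces of a message. We use it only to determine how many bits of each sender a receiver must be *told* in order to decode a frame of several blocks. The two receivers need different bits, but their numbers obey the same bound. We therefore freeze the sum of the bits that receiver 2 needs in one frame and the bits that receiver 1 needs in the next. Receiver 1 then decodes forwards and receiver 2 backwards.

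The ingredients are known. Chaining is due to Hassani and Urbanke [HU13]. The form we use, equation (3) below, is that of Ye and Barg [YB14], who compress one source for several decoders. Our contribution is the observation that applying it to every sender, *after* time sharing, already proves the multi-user theorem. Apart from standard facts, we rely on two single-user results that [H15] also takes from the literature: the polarization theorem of Wilde and Guha, and Gao's union bound.

Section 2 states these tools and the coding problems. Section 3 treats in turn one receiver, two receivers, the interference channel, and any fixed number of receivers. Section 4 concludes.

## 2 Preliminaries

### 2.1 Notation and definitions

Alphabets are finite, Hilbert spaces are finite dimensional, and logarithms are binary. We write $[k]=\{1,\dots,k\}$, $Z_J=(Z_j)_{j\in J}$ and $R(J)=\sum_{j\in J}R_j$.

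For $N$ a power of two, $G_N$ is the polar transform [A09]. It is an invertible binary matrix that can be applied in $O(N\log N)$ operations.

Let $W:x\mapsto\rho_x^B$ be a classical-quantum channel with binary input. Put $I(W)=I(X;B)$ for uniform $X$, and $F(W)=\|\sqrt{\rho_0}\sqrt{\rho_1}\|_1^2$. If $U^N$ is uniform and $U^NG_N$ is sent through $W^{\otimes N}$, the $i$th *split channel* is $W_N^{(i)}:U_i\to U_1^{i-1}B^N$.

**Polarization** [WG13, Theorem 3]. For every $\delta>0$ and $0<\beta<1/2$ there are sets $A_N\subseteq[N]$ with
$$|A_N|\ge N\bigl(I(W)-\delta\bigr),\qquad \sum_{i\in A_N}\sqrt{F(W_N^{(i)})}=o(2^{-N^\beta}).$$
When $I(W)\le\delta$ one takes $A_N=\emptyset$.

The *Helstrom test* for $W$ is the projective measurement given by the sign of $\rho_0-\rho_1$. For a uniform input its error is $\frac12-\frac14\|\rho_0-\rho_1\|_1\le\frac12\sqrt{F(W)}$ [FG99]. If part of the output is classical, the test is block diagonal. It is then a projective measurement on the quantum part, selected by the classical values.

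**Union bound** [G15]. For a state $\rho$ and projectors $\Pi_1,\dots,\Pi_h$,
$$1-\operatorname{tr}\{\Pi_h\cdots\Pi_1\rho\,\Pi_1\cdots\Pi_h\}\le4\sum_{i=1}^h\operatorname{tr}\{(\mathbb 1-\Pi_i)\rho\}.$$

### 2.2 Multi-user channels

All channels are memoryless, and messages are independent and uniform. The error probability is the probability that at least one receiver errs.

We say that a rate vector $R$ is *achieved by polar codes* if, for every $\epsilon>0$ and $0<\beta<1/2$, there are codes of all large lengths $n$ with the following properties. Implied constants may depend on everything except $n$.

* Sender $j$ has rate at least $R_j-\epsilon$, and the error probability is $o(2^{-n^\beta})$.
* Each encoder is deterministic and takes $O(n\log n)$ operations. It fills the inputs of a bounded number of polar transforms with affine functions of boundedly many message bits each. It then applies the transforms and maps the result to channel inputs symbol by symbol.
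* Each receiver uses *successive cancellation*. It determines the transform inputs that it needs one bit at a time. Each bit is either computed from frozen values and earlier decisions, or found by the Helstrom test of a split channel.

An *interference channel* is a map $(x_1,x_2)\mapsto\rho^{B_1B_2}_{x_1,x_2}$, where receiver $r$ holds $B_r$ and wants the message of sender $r$. Choose a distribution $p(q)\prod_{j=1}^4p(v_j|q)$ and functions $x_1(v_1,v_3,q)$ and $x_2(v_2,v_4,q)$. The variables $V_1,V_2$ carry private messages and $V_3,V_4$ carry common ones. Put $D_1=\{1,3,4\}$ and $D_2=\{2,3,4\}$.

The *Han–Kobayashi region* is the closure of the set of pairs $(R_1+R_3,\,R_2+R_4)$, over all these choices and all $R_j\ge0$ with
$$R(J)\le I(V_J;B_r\mid V_{D_r\setminus J}\,Q)\qquad(r=1,2,\ \ \emptyset\ne J\subseteq D_r).\tag{1}$$
For constant $Q$ these are the fourteen inequalities of [H15], where the four rates are called $S_1,S_2,T_1,T_2$.

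We first work with a *network* $(z_1,\dots,z_k)\mapsto\rho_z^{B_1\cdots B_K}$ with inputs $z_j\in\mathbb F_2^d$. Receiver $r$ wants the messages of a set $D_r\subseteq[k]$ of senders, and each sender belongs to some $D_r$. A vector $R\ge0$ is *admissible* if, for independent uniform inputs $Z_j$,
$$R(J)\le I(Z_J;B_r\mid Z_{D_r\setminus J})\qquad(r\in[K],\ \ J\subseteq D_r).\tag{2}$$
A *compound MAC* with $K$ members, the member in use being known to the receiver, is a special case. One takes $D_r=[k]$ and lets $\rho_z$ be the tensor product of the members' outputs.

## 3 Classical-quantum channels

### 3.1 Polar codes for the multiple access channel

Fix an admissible $R$, a number $\delta>0$ and one receiver, whose index we omit. For an ordering $\pi$ of $D$, the rates of successive decoding are
$$c_j^\pi=I\bigl(Z_j;B\mid Z_{\{i:\ i\text{ precedes }j\text{ in }\pi\}}\bigr).$$
We begin with the usual time-sharing lemma, proved by the greedy argument of Edmonds [E70].

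**Lemma 1.** *There are orderings $\pi_1,\dots,\pi_L$ of $D$ such that $\frac1L\sum_{l}c_j^{\pi_l}\ge R_j-\delta$ for all $j\in D$.*

*Proof.* Given $w\in\mathbb R_{\ge0}^D$, let $\pi$ list $D$ in order of nondecreasing $w_j$. For each final segment $J$ of $\pi$, the chain rule and (2) give
$$c^\pi(J)=I(Z_J;B\mid Z_{D\setminus J})\ge R(J).$$
Since $w$ is a nonnegative combination of the indicator vectors of these segments, $w\cdot c^\pi\ge w\cdot R_D$.

It follows that $R_D$ lies in the closed convex set $\operatorname{conv}\{c^\pi\}-\mathbb R^D_{\ge0}$. Otherwise a separating vector $w$, necessarily nonnegative, would satisfy $w\cdot R_D>w\cdot c^\pi$ for every $\pi$. So some convex combination of the $c^\pi$ dominates $R_D$. Approximate its weights by rationals with denominator $L$. ∎

The list may be repeated, so one $L$ serves all receivers.

A *frame* consists of $L$ blocks of $N$ channel uses, and we put $M=LN$. In each block, a sender's input is a binary array with $d$ rows of length $N$. Each row is produced by applying $G_N$ to $N$ bits. The input of sender $j$ in a frame is thus described by a word $u_j\in\mathbb F_2^{dM}$. Independent uniform words produce independent uniform channel inputs.

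**Lemma 2.** *Let $0<\beta<1/2$. There are sets $\mathcal F_j\subseteq[dM]$, $j\in D$, with*
$$|\mathcal F_j|\le(d-R_j+2\delta)M,$$
*and an order of the bits of $(u_j)_{j\in D}$, with the following property. Each bit outside these sets has a Helstrom test on the output of the frame, selected by the earlier bits. Suppose that $u_1,\dots,u_k$ are independent and uniform, and that each test is applied to the undisturbed output with the true earlier bits. Then the error probabilities of the tests sum to $\eta=o(2^{-N^\beta})$.*

*Proof.* Take the blocks in turn. In block $l$, take the senders in the order $\pi_l$. For each sender take the rows $b=1,\dots,d$, and within a row take the bits in their natural order.

When row $b$ of sender $j$ is reached, the earlier bits determine the channel inputs of all earlier rows. This row therefore sees $N$ independent uses of the binary-input channel
$$W_{l,j,b}:\ Z_{j,b}\ \to\ \bigl(B,\ Z_{j,1},\dots,Z_{j,b-1},\ Z_{\{i:\ i\text{ precedes }j\text{ in }\pi_l\}}\bigr),$$
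in which all other inputs are averaged out. Independence and the chain rule give $\sum_bI(W_{l,j,b})=c_j^{\pi_l}$.

Apply the polarization theorem with gap $\delta/d$ to each of these channels. Let $\mathcal F_j$ consist of the positions of sender $j$ outside the resulting sets $A_N$. By Lemma 1,
$$|\mathcal F_j|\le dM-N\sum_{l=1}^L(c_j^{\pi_l}-\delta)\le(d-R_j+2\delta)M.$$
For every other position use the Helstrom test of its split channel. The number of channels $W_{l,j,b}$ does not depend on $N$, so the errors sum to $o(2^{-N^\beta})$. ∎

### 3.2 Universal polar codes for two receivers

**Theorem 3.** *In a network with two receivers, every admissible rate vector is achieved by polar codes.*

*Proof.* Given $\epsilon$ and $\beta$, put $\delta=\epsilon/3$, and fix $\beta'\in(\beta,1/2)$ and an integer $T_0\ge d/\delta$. For large $n$, let $N$ be the largest power of two with $T_0LN\le n$, and put $T=\lfloor n/M\rfloor$. Then $T_0\le T<2T_0$ and $n<(T+1)M$. We send $T$ frames and ignore the remaining channel uses.

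**The code.** Apply Lemma 2 with exponent $\beta'$ to each receiver $r$. This gives sets $\mathcal F_{r,j}$ and an error sum $\eta_r$. Put $\mathcal F_{r,j}=\emptyset$ for $j\notin D_r$, and $m_j=\max_r|\mathcal F_{r,j}|$. Let $\sigma_{r,j}(u)\in\mathbb F_2^{m_j}$ list the bits of $u$ in $\mathcal F_{r,j}$, padded with zeros.

Write $u_j^1,\dots,u_j^T$ for the words of sender $j$ in the $T$ frames, and set $u_j^0=u_j^{T+1}=0$. Her code is the set of solutions of
$$\sigma_{2,j}(u_j^{t})\oplus\sigma_{1,j}(u_j^{t+1})=s_j^t,\qquad t=0,1,\dots,T.\tag{3}$$
The frozen values $s=(s_j^t)$ will be chosen below, among those for which (3) is solvable.

**Rate.** The solutions form an affine space of dimension at least
$$TdM-(T+1)m_j\ \ge\ (T+1)M\Bigl(R_j-2\delta-\frac d{T+1}\Bigr)\ \ge\ (T+1)M(R_j-\epsilon).$$
Hence the rate is at least $R_j-\epsilon$.

**Encoding.** Each nontrivial scalar equation in (3) fixes either one bit or the sum of two bits. Join two positions whenever their sum is fixed. The solutions of the homogeneous system are the vectors that are constant on each connected component and vanish on every component containing a fixed bit.

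The encoder copies one message bit onto each remaining component, adds a fixed solution of (3), and applies $TLd$ polar transforms. This takes $O(n\log n)$ operations.

**Decoding.** Receiver 1 treats the frames in the order $t=1,\dots,T$. On reaching frame $t$ it has estimates $\hat u_j^{t-1}$ for all $j\in D_1$, starting from $\hat u_j^0=0$. It takes the bits in $\mathcal F_{1,j}$ from
$$s_j^{t-1}\oplus\sigma_{2,j}(\hat u_j^{t-1}),$$
and measures the other bits with the tests of Lemma 2, in the order given there.

Receiver 2 treats the frames in the order $t=T,\dots,1$. For $j\in D_2$ it takes the bits in $\mathcal F_{2,j}$ from $s_j^t\oplus\sigma_{1,j}(\hat u_j^{t+1})$, using its own estimates, and measures the others.

**Error probability.** Draw all words $u_j^t$ independently and uniformly, *define* $s$ by (3), and run the decoders with this $s$. The equations for different senders involve disjoint variables. Conditioned on $s$, the senders' codewords are therefore independent and uniform on their codes. So the error probability of this experiment is the average over $s$ of the error probability of the code with frozen values $s$.

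Fix all the words $u$, and let $\rho_u$ be the output state. As long as all measurement outcomes are correct, (3) shows that all computed bits are correct too. The next measurement is then the test of Lemma 2 selected by the true earlier bits.

Let $\Pi_1,\dots,\Pi_h$ be the projectors onto the correct outcomes of these tests, listing receiver 1 first and then receiver 2. The receivers act on different systems, so both succeed with probability
$$\operatorname{tr}\{\Pi_h\cdots\Pi_1\rho_u\Pi_1\cdots\Pi_h\}.$$
By the union bound, the failure probability is at most $4\sum_i\operatorname{tr}\{(\mathbb 1-\Pi_i)\rho_u\}$.

Each term of this sum depends only on the words of one frame, and these words are independent and uniform. By Lemma 2, the average of the bound over $u$ is $4T(\eta_1+\eta_2)$. Some choice of $s$ therefore has error probability at most
$$4T(\eta_1+\eta_2)=o(2^{-N^{\beta'}})=o(2^{-n^\beta}),$$
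since $T<2T_0$ and $N>n/(2T_0L)$. ∎

### 3.3 Interference channel

It remains to pass from uniform inputs to general distributions. We use Gallager's alphabet mapping [G68] and, as in [WS14], treat $Q$ as part of the output.

**Theorem 4.** *For every two-user classical-quantum interference channel with finite input alphabets and finite-dimensional outputs, every rate pair in the Han–Kobayashi region is achieved by polar codes.*

*Proof.* The definition of achievability allows an arbitrary gap $\epsilon$, so it suffices to treat rates satisfying (1). Put $\delta=\epsilon/4$.

By continuity of entropy, we can replace each $p(v_j|q)$ by a distribution whose probabilities are multiples of $2^{-d}$, for some $d$, while changing each right side of (1) by at most $\delta$. The rates $R_j'=\max\{R_j-\delta,0\}$ satisfy (1) for the new distribution. Indeed, for each $J$ either $R'(J)=0$ or $R'(J)\le R(J)-\delta$.

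We can now write $V_j=g_j(Z_j,Q)$, where the $Z_j$ are uniform on $\mathbb F_2^d$ and independent of each other and of $Q$. Consider the network with inputs $z_1,\dots,z_4$ that acts as follows. It draws $q$, sets $v_j=g_j(z_j,q)$, and sends $x_1(v_1,v_3,q)$ and $x_2(v_2,v_4,q)$ through the interference channel. It gives receiver $r$ the system $B_r$ and a copy of $q$.

For any $J\subseteq[4]$, the state of $B_r$ conditioned on $(z_J,q)$ depends only on $(v_J,q)$. Hence $H(B_r|Z_JQ)=H(B_r|V_JQ)$. For $J\subseteq D_r$ this gives
$$\begin{aligned}I(Z_J;B_rQ\mid Z_{D_r\setminus J})&=H(B_r|Z_{D_r\setminus J}Q)-H(B_r|Z_{D_r}Q)\\&=I(V_J;B_r\mid V_{D_r\setminus J}Q).\end{aligned}$$
Thus $R'$ is admissible, and Theorem 3 provides codes with rates at least $R_j'-\delta\ge R_j-2\delta$.

The error probability of such a code is an average over the sequence $q^n$. Fix a sequence for which the error is no larger than this average, and make it part of the code. Sender 1 runs encoders 1 and 3, sender 2 runs encoders 2 and 4, and both apply their symbol maps with this $q^n$. The receivers run the decoders of Theorem 3 with the same $q^n$. The resulting rates are at least $R_1+R_3-\epsilon$ and $R_2+R_4-\epsilon$. ∎

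### 3.4 Compound MACs with more than two members

This section is not needed for Theorem 4. It shows that the method also covers the larger compound channels of [H15]. Instead of iterating the chain, as in [HU13, YB14], we give each receiver its own coordinate axis.

**Proposition 5.** *Theorem 3 holds for every fixed number $K$ of receivers.*

*Proof.* Put $\delta=\epsilon/4$ and fix an integer $T_0\ge Kd/\delta$. Let $N$ be the largest power of two with $T_0^KLN\le n$, and put $T=\lfloor(n/M)^{1/K}\rfloor$. Again $T_0\le T<2T_0$, and now $n<(T+1)^KM$. Take the sets $\mathcal F_{r,j}$ from Lemma 2 as before.

To keep the encoder fast, we enlarge these sets slightly. Fix a power of two $P\ge2^Kd/\delta$, and let $n$ be so large that $N\ge P$. Sort the $dM$ positions of sender $j$ by their pattern of membership in $\mathcal F_{1,j},\dots,\mathcal F_{K,j}$, and cut the sorted list into $P$ equal segments. Fewer than $2^K$ segments contain more than one pattern.

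Replace each $\mathcal F_{r,j}$ by the union of the segments that it meets. This adds at most $\delta M$ positions and only removes measurements. Define $m_j$ and $\sigma_{r,j}$ as before, listing the bits segment by segment.

Index the frames by $t\in[T]^K$, set $u_j^t=0$ outside this cube, and replace (3) by
$$\bigoplus_{r=1}^K\sigma_{r,j}\bigl(u_j^{t+e_r}\bigr)=s_j^t,\qquad t\in\{0,\dots,T\}^K,\tag{4}$$
where $e_r$ is the $r$th unit vector. The solution space has dimension at least
$$T^KdM-(T+1)^Km_j\ \ge\ (T+1)^KM\Bigl(R_j-3\delta-\frac{Kd}{T+1}\Bigr),$$
so the rate is at least $R_j-\epsilon$.

The system (4) splits into $dM/P$ subsystems, one for each position within a segment. They share one matrix, which has a bounded number $T^KP$ of unknowns. A basis of its kernel and one fixed solution of (4) give an encoder of the required form.

Receiver $r$ treats the frames in order of nondecreasing $t_r$. The equation with index $t-e_r$ contains $\sigma_{r,j}(u_j^t)$. Every other frame in that equation has $r$th coordinate $t_r-1$, so it is either zero or already decoded. The receiver can thus compute the bits that it needs. The error analysis of Theorem 3 applies unchanged and gives the bound $4T^K\sum_r\eta_r=o(2^{-n^\beta})$. ∎

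The reduction in Section 3.3 does not depend on the number of senders or receivers. Proposition 5 therefore extends to all input distributions $p(q)\prod_jp(v_j|q)$ on finite alphabets, with the bounds in (2) conditioned on $Q$.

## 4 Conclusions and outlook

The Han–Kobayashi theorem for classical-quantum polar codes follows from single-user polarization, time sharing and the equations (3). For each sender, the code depends on the two receivers' decoding orders only through two lists of positions, and the rate bound depends only on the lengths of these lists. This is why the orders never have to be reconciled.

As in [H15], we have not shown that the Helstrom tests can be implemented efficiently. The separate results of that thesis on broadcast channels and on quantum communication are not treated here. It would be interesting to know whether the broadcast result, which involves correlated auxiliary variables, has an equally short proof.
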